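# Peak Gains of Certified Recurrent Equilibrium Networks for Funnel-Based Recovery Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Funnel-based recovery control needs a pointwise bound on the learned dynamics, whereas the Recurrent Equilibrium Network (REN) that learns them carries an incremental $L_2$ certificate. In this paper, we ask how large a peak this certificate permits when the number $n$ of hidden states is fixed. We consider RENs that have fixed weights, satisfy the standard gain LMI, start at an equilibrium and receive bounded inputs. Let $H$ be the shorter of the horizon and the certified time constant. We prove that the worst-case ratio of peak gain to certified gain is below $8$ for $n=1$, is of exact order $\log\log H$ for $n=2$, and grows polynomially in $H$ for $n\ge3$. In the last case, the exponent lies between $d/(2d+8)$ and $n/(2n+4)$, where $d=\lfloor (n-1)/2\rfloor$, and its exact value is left open. The polynomial lower bound needs only one ReLU neuron. As a consequence, for $n\geq 3$ no gain certificate, however small, yields by itself a funnel size that is uniform in $H$.

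## I. Introduction

### A. Background and motivations

Song, Welikala, Antsaklis and Lin [1] propose to recover a system from faults by learning the unknown dynamics $\hat\Delta$ with a REN [2] and keeping the state in an invariant funnel. Their two ingredients use different norms. Training enforces an incremental $L_2$ gain, but the funnel radius in [1, Thm. 3] is proportional to $\|\hat\Delta\|_\infty$. This quantity is supplied by the designer or estimated online.

For a linear model, the order alone would close this gap. Boyd and Doyle [3] showed that the peak gain of a stable scalar linear system of order $n$ is at most $2n+1$ times its $L_2$ gain, however slow its poles are. A certified REN is also time-invariant and finite-dimensional, and it has a quadratic incremental storage function. We therefore ask: *for which hidden dimensions does the $L_2$ certificate of a REN bound its peak, and how fast can the peak grow otherwise?*

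### B. Related work

The closest result is the linear inequality of [3], which was developed into a computational method in [4]. For RENs, the dissipation inequality of [2] immediately gives a ratio of at most $\sqrt H$ in every dimension. Incremental $L_2$ analysis of neural feedback loops is advanced in [5], and forced Lur'e systems are studied through multipliers in [6]. Pointwise certificates are available for given positive Lur'e systems [7] and for given nonnegative diagonal recurrent models [8]. The works [5]–[8] analyze individual systems. We are not aware of earlier work on how the worst peak over all certified RENs depends on the hidden dimension.

Our proofs borrow three ideas. The reflections used as neurons are the Householder activations of [9]. We use the Freudenthal–Hurewicz theorem that a nonexpansive map of a compact metric space onto itself is an isometry [10, Thm. 1.6.15]. Finally, comparing the neighborhoods of a set and of its contracted image is familiar from the Kneser–Poulsen problem [11].

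### C. Our approach and contributions

For the lower bounds, we let the hidden state rotate, so that it stores energy while rarely visiting the region where a neuron releases it. For the upper bounds, we compare a trajectory with its own time shifts, which turns the question into one of Euclidean geometry.

Let $\Pi_n$ be the worst-case ratio of peak gain to certified gain for fixed weights and an equilibrium start, as defined in (3). Our contributions are the following, with absolute constants $c,C>0$.

1. One hidden state gives $1\le\Pi_1<8$ (Thm. 4).
2. Two hidden states give (Thms. 2 and 5)
$$c\log\log(H+16)\le\Pi_2\le C\log\log(H+16).$$
3. For $n\ge3$ and $d=\lfloor(n-1)/2\rfloor$ (Thms. 1 and 3),
$$\tfrac1{28}H^{d/(2d+8)}\le\Pi_n\le113\,H^{n/(2n+4)}.$$

Thus the Boyd–Doyle inequality has an analogue for RENs exactly when $n=1$. Moreover, the bound $\sqrt H$ is tight up to a constant when $n\ge\log H$, and is not tight when $n=o(\log H)$. The upper bounds hold for any number of neurons, inputs and outputs.

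Section II states the problem. Sections III and IV prove the lower and upper bounds, Section V applies them to funnels, and Section VI concludes.

## II. Background

### A. Notations

We write $|\cdot|$ for the Euclidean norm, $|x|_P^2=x^\top Px$, and $a_+=\max\{a,0\}$. We identify $\mathbb C$ with $\mathbb R^2$. The constant $C$ may change from line to line.

### B. Problem Formulation

Consider the REN
$$
\begin{aligned}
x_{t+1}&=Ax_t+B_1w_t+B_2u_t+b_x,\\
v_t&=C_1x_t+D_{11}w_t+D_{12}u_t+b_v,\qquad w_t=\sigma(v_t),\\
y_t&=C_2x_t+D_{21}w_t+D_{22}u_t+b_y,
\end{aligned}\tag{1}
$$
where $x_t\in\mathbb R^n$ and the element-wise activation $\sigma$ is piecewise differentiable and slope restricted in $[0,1]$. In [1], $u$ is the virtual plant state $\hat x$ and $y$ is $\hat\Delta$.

**Definition 1.** Let $\gamma>0$ and $\alpha\in(0,1]$. The REN is *$(\gamma,\alpha)$-certified* if there are $P>0$ and a diagonal $\Lambda>0$ such that
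$$
|\delta x^+|_P^2+\gamma^{-1}|\delta y|^2+2\delta w^\top\Lambda(\delta v-\delta w)<\alpha^2|\delta x|_P^2+\gamma|\delta u|^2\tag{2}
$$
for all $(\delta x,\delta w,\delta u)\ne0$. Here $\delta x^+,\delta v,\delta y$ are given by the linear parts of (1).

This is the LMI of [1, Thm. 1] with $(Q,S,R)=(-\gamma^{-1}I,0,\gamma I)$. By [2, Thm. 1], such a REN is well-posed and contracting. Each constant input $u^*$ therefore has a globally attracting equilibrium $x^*$, with output $y^*$. For a horizon $N\geq1$, define
$$
\Pi_n=\Pi_n(N,\alpha):=\sup\ \max_{0\le t<N}\frac{|y_t-y^*|}{\gamma\rho},\qquad H:=\min\Big\{N,\frac1{1-\alpha^2}\Big\}.\tag{3}
$$
The supremum runs over $\gamma,\rho>0$, over all $(\gamma,\alpha)$-certified RENs with $n$ hidden states, and over all $u^*$ and all trajectories with $x_0=x^*$ and $|u_t-u^*|\le\rho$. If $\alpha=1$, then $H=N$. Static maps show that $\Pi_n\ge1$.

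For the upper bounds, we change coordinates so that $P=I$, $\gamma=\rho=1$ and $(x^*,u^*,y^*)=0$. The multiplier term in (2) is nonnegative for differences of trajectories, so
$$
|\delta x_{t+1}|^2+|\delta y_t|^2\le\alpha^2|\delta x_t|^2+|\delta u_t|^2.\tag{4}
$$
Set $u_t=0$ outside $[0,N)$ and $x_t=0$ for $t\le0$. Comparison with the zero trajectory gives, for every $t$ and every interval $I$ of $T$ consecutive times,
$$
|x_t|^2\le H,\qquad |y_t|^2\le H,\qquad \sum_{t\in I}|y_t|^2\le H+T.\tag{5}
$$
Comparison with time shifts gives
$$
|x_{t+1}-x_{s+1}|^2+|y_t-y_s|^2\le|x_t-x_s|^2+4,\qquad\forall s,t\in\mathbb Z.\tag{6}
$$

## III. Certified RENs With Large Peaks

In this section, we build RENs from *folds* $\Phi(z)=z+2(c-a^\top z)_+a$, where $|a|=1$ and $c\le0$. A fold reflects one half-space onto its complement and fixes the origin.

**Lemma 1.** Let $M$ have spectral norm at most $1$, and let $\Phi_1,\dots,\Phi_J$ be folds. The system
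$$
(x_{t+1},y_t)=\Phi_J\circ\cdots\circ\Phi_1\big(M(\alpha x_t,u_t)\big)\tag{7}
$$
is a limit of $(1,\alpha)$-certified RENs with $J$ ReLU neurons and a zero equilibrium. Their responses to any fixed finite input converge to that of (7).

*Proof.* For $\lambda\in(0,1)$, replace $M$ by $\lambda M$, and replace the factor $2$ in each fold by $\mu=2\lambda$. A layer then reads $z'=z+\mu wa$, with $w=v_+$ and $v=c-a^\top z$. Hence
$$
|\delta z'|^2+2\mu\,\delta w(\delta v-\delta w)=|\delta z|^2-\mu(2-\mu)\delta w^2.
$$
Summing over the layers gives (2) with $P=I$ and $\Lambda=\mu I$. The responses are continuous in $\lambda$, and we let $\lambda\to1$. ∎

### A. Three or More Hidden States

**Theorem 1.** For $n\ge3$ and $d=\lfloor(n-1)/2\rfloor$, we have $\Pi_n\ge H^{d/(2d+8)}/28$. One ReLU neuron and a scalar output suffice.

*Proof.* Let $S=\lfloor H\rfloor$ and $T=\lfloor S^{d/(d+4)}\rfloor$. We first choose $\theta\in[0,1]^d$ such that
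$$
\frac1d\sum_{j=1}^d\big(1-\cos2\pi k\theta_j\big)\ge\frac49T^{-2/d},\qquad1\le k<T.\tag{8}
$$
For uniformly random $\theta$, the point $k\theta$ is uniform modulo $\mathbb Z^d$. A ball of radius $\varepsilon\sqrt d$ has volume at most $(2\pi e\varepsilon^2)^{d/2}$, which is below $1/T$ when $\varepsilon^2=T^{-2/d}/18$. Thus some $\theta$ has $\operatorname{dist}(k\theta,\mathbb Z^d)\ge\varepsilon\sqrt d$ for all $1\le k<T$. Since $1-\cos2\pi a\ge8\operatorname{dist}(a,\mathbb Z)^2$, this gives (8).

Take the state $x=(\xi,z)\in\mathbb C^d\times\mathbb R$, adding an idle coordinate if $n$ is even. Let $U=\operatorname{diag}(e^{2\pi i\theta_j})$, and consider first the linear system
$$
\xi_{t+1}=U\big((1-\tfrac1S)\xi_t+S^{-1/2}u_t'\big),\qquad z_{t+1}=(1-\tfrac1T)z_t+T^{-1/2}u_t''.
$$
With zero output, it has the form $M(\alpha x,u)$ with $\|M\|\le1$, because $1-1/T\le1-1/S\le\alpha^2$.

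Let $g=(1,\dots,1)/\sqrt d$. Apply $u_t'=U^tg/\sqrt2$, and apply $u_t''=1/\sqrt2$ for $t\ge S-T$ and $u_t''=0$ before. Then $|u_t|\le1$ and $\xi_t=r_tU^tg$, where $r_t$ and $z_t$ are nonnegative and nondecreasing. Since $(1-1/S)^j\ge1/e$ for $j<S$, we have $r_S\ge\sqrt S/4$. Likewise $z_S\ge\sqrt T/4$, while $z_t=0$ for $t\le S-T$.

Define the unit vector $\nu=(U^Sg,1)/\sqrt2$. With the real inner product, for $1\le k\le S$,
$$
\sqrt2\langle\nu,x_S-x_{S-k}\rangle=\Big(r_S-\frac{r_{S-k}}d\sum_j\cos2\pi k\theta_j\Big)+(z_S-z_{S-k}).
$$
Both brackets are nonnegative. If $k\ge T$, the second is at least $\sqrt T/4$. If $k<T$, then by (8) the first is at least $\sqrt S\,T^{-2/d}/9\ge\sqrt T/9$. Hence
$$\langle\nu,x_S-x_t\rangle\ge\sqrt T/13,\qquad 0\le t<S.$$

Put $c=\langle\nu,x_S\rangle-\sqrt T/14>0$, and append the fold with normal $(-\nu,1)/\sqrt2$ that acts as
$$
(x,0)\mapsto(x-w\nu,\ w),\qquad w=(\langle\nu,x\rangle-c)_+.
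$$
Its neuron is strictly inactive before the last step. Therefore $y_t=0$ for $t<S-1$, and $y_{S-1}=\sqrt T/14$. Since $T\ge H^{d/(d+4)}/4$, Lem. 1 gives the claim. ∎

### B. Two Hidden States

In the plane, no spare coordinate is available to store the energy. We instead stack folds whose active regions shrink doubly exponentially. A binary input switches off the most dissipative one.

**Theorem 2.** There is an absolute $c>0$ such that $\Pi_2\ge c\log\log(H+16)$. Three inputs, a scalar output and $O(\log\log(H+16))$ ReLU neurons suffice.

*Proof.* Since $\Pi_2\ge1$, we may assume that $H$ is large. Set
$$p=\lfloor(H/3)^{1/4}\rfloor,\quad R=p^2,\quad\theta=2\pi/p,\quad \kappa_0=0,\quad\kappa_j=2^{4^j}/R\ \ (j\geq1).$$
Let $J$ be the largest integer with $\kappa_J\le1/(8p)$. Then $J=\log_4\log H-O(1)$.

*1) The network.* The state is $x\in\mathbb C$ and the input is $(u,\beta)\in\mathbb C\times\mathbb R$. The linear layer is
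$$
\xi=e^{i\theta}\big((1-R^{-2})x+R^{-1}u\big),\qquad y=\beta.
$$
It is admissible in Lem. 1 because $1-R^{-2}\le\alpha^2$. Write $h=R-\operatorname{Re}\xi$. For $j=1,\dots,J$, fold $j$ keeps $\operatorname{Im}\xi$ and acts by
$$
(y,h)\mapsto(y,h)+\frac{2(g_j)_+}{1+\kappa_j^2}(1,\kappa_j),\qquad g_j=j-y-\kappa_jh.
$$
It fixes the origin $(\xi,y)=0$, since $\kappa_jR>j$. No fold decreases $h$, and after the last one
$$
y\ge J-\kappa_Jh.\tag{9}
$$

*2) Switching off a fold.* Suppose that $h\ge0$ initially and $\beta\in\{0,1\}$. We claim that, for $j\equiv\beta\pmod2$, the point entering fold $j$ satisfies
$$
0\le j-y\le\kappa_jh.\tag{10}
$$
Here fold $0$ means the identity, so (10) holds for $j=\beta$.

Assume (10). Then fold $j$ is idle. With $\kappa=\kappa_{j+1}\ge2\kappa_j$, we have
$$1-\kappa h\le g_{j+1}\le1-\kappa h/2.$$
So fold $j+1$ increases $h$ by at most $2\kappa$, and it is idle if $h\ge2/\kappa$. Its output $(y',h')$ satisfies $y'\le j+2$ and
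$$
y'+\kappa h'\ge y+\kappa h+2g_{j+1}=j+1+g_{j+1}\ge j+2-\kappa h.
$$
Thus $j+2-y'\le2\kappa h'\le\kappa_{j+2}h'$, which proves (10) for $j+2$.

From now on, $h$ denotes the value before the folds. Let $m$ be the largest $j\in\{1,\dots,J\}$ with $h<2/\kappa_j$, or $0$ if there is none, and choose $\beta\equiv m\pmod2$. All folds $j\ge m$ are then idle. The next state is therefore $\xi-\varpi$, where
$$
0\le\varpi\le\sum_{j=1}^{J-1}2\kappa_j\,\mathbf 1\{h<2/\kappa_{j+1}\}\le\frac1{2p}.\tag{11}
$$

*3) Charging the state.* Let $\zeta_t=e^{-i\theta t}x_t$. Obtain $\zeta_t'$ by moving $\zeta_t$ toward the real point $R$ by the distance $\min\{1/R,|R-\zeta_t|\}$. The input
$$u_t=e^{i\theta t}\big(\zeta_t/R+R(\zeta_t'-\zeta_t)\big)$$
gives $\xi_t=e^{i\theta(t+1)}\zeta_t'$.

We have $|x_t|\le R$ by induction. Indeed, $|\xi_t|\le R$ by convexity, and the shift (11) occurs only when $\operatorname{Re}\xi_t>R/2$, so it cannot increase the modulus. Consequently $h_t\ge0$ and $|(u_t,\beta_t)|\le3$.

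Consider one revolution $t_0\le t<t_0+p$. During it, $|\zeta_t'-\zeta_{t_0}|\le p/R+1/2\le1$. For $1\le\eta\le R/2$, the condition $h_t<\eta$ therefore implies
$$\operatorname{Re}\big(e^{i\theta(t+1)}\zeta_{t_0}\big)>R-2\eta.$$
The argument of this complex number then has absolute value less than $\pi\sqrt{\eta/R}$. This happens for at most $\sqrt\eta+1\le2\sqrt\eta$ times in the revolution. By (11), the total shift during the revolution is at most
$$
\sum_{j=1}^{J-1}4\kappa_j\sqrt{2/\kappa_{j+1}}\le\frac{4\sqrt2}p\sum_{j\ge1}2^{-4^j}\le\frac1{2p}.
$$
Hence $|R-\zeta_{t_0+p}|\le(|R-\zeta_{t_0}|-1/p)_++1/(2p)$. After $2pR$ revolutions, the distance is at most $1/(2p)$.

At time $t=2R^2+p-1<H$, we thus have $\xi_t=\zeta_t'$ and $h_t\le2$. By (9) and (11), $y_t\ge J-3\kappa_J\ge J-1$. Lem. 1 now gives $\Pi_2\ge(J-1)/3$. ∎

## IV. Peak Bounds for Certified RENs

In this section, we use only (5), (6) and the decay of the unforced state.

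### A. Arbitrary Hidden Dimension

**Theorem 3.** For $n\ge2$, we have $\Pi_n\le113\,H^{n/(2n+4)}$.

*Proof.* Let $Y=|y_{t_0}|$, $T_0=\lfloor Y^2/384\rfloor$ and $T_j=4^jT_0$. Suppose that
$$
T_0\big(T_0/(9H)\big)^{n/2}\ge32.\tag{12}
$$
Put $\lambda_j=(1+2^{-j})Y/2$. We claim that at least $16^j$ times $t\in(t_0-T_j,t_0]$ satisfy $|y_t|\ge\lambda_j$, for all $j$ up to and including the first with $T_j>H$. The claim holds for $j=0$.

Assume it for some $j$ with $T_j\le H$, and fix exactly $16^j$ such times. The ball of radius $\sqrt H$ is covered by at most $(9H/T_j)^{n/2}$ balls of radius $\sqrt{T_j}$. One of them contains $x_a$ for at least
$$M:=T_j\big(T_j/(9H)\big)^{n/2}\ge32\cdot16^j$$
times $a\in(t_0-2T_j,t_0-T_j]$. Let $b$ be the last of these times. For each lag $k=b-a$, summing (6) gives
$$
\sum_{t=b}^{t_0}|y_t-y_{t-k}|^2\le12T_j\le\tfrac12\,16^j(\lambda_j-\lambda_{j+1})^2.
$$
So, for each such $k$, at least half of the fixed times satisfy $|y_{t-k}|\ge\lambda_{j+1}$. A value $t-k$ arises from at most $16^j$ pairs $(t,k)$. We obtain at least $M/2\ge16^{j+1}$ distinct times in $(t_0-2T_j,t_0]$, which proves the claim.

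At the first $j$ with $T_j>H$, (5) gives $16^jY^2/4<2T_j\le4^jY^2/192$, a contradiction. Thus (12) fails, and $T_0\le32H^{n/(n+2)}$. Finally, $Y^2\le384(T_0+1)\le113^2H^{n/(n+2)}$. ∎

### B. One Hidden State

For the sharp bounds, we close the trajectory into a periodic one.

**Definition 2.** A *cycle* in $\mathbb R^n$ is a periodic sequence $(x_t,y_t)_{t\in\mathbb Z}$, with $x_t\in\mathbb R^n$ and $y_t$ in a Euclidean space, such that
$$
|x_{t+1}-x_{s+1}|^2+|y_t-y_s|^2\le|x_t-x_s|^2+1,\qquad\forall s,t.\tag{13}
$$
Its *oscillation* is $\operatorname{osc}y=\max_{s,t}|y_t-y_s|$.

The trajectory in (6) tends to zero. Take its segment $-1\le t<t_1$ with $t_1$ large, and repeat it periodically. This replaces $x_{t_1}$ by $x_{-1}=0$, so (6) still holds with $4+\varepsilon$ in place of $4$, where $\varepsilon>0$ is arbitrarily small. Dividing by $\sqrt{4+\varepsilon}$ gives a cycle with $y_{-1}=0$. Therefore
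$$
\Pi_n\le2\sup\big\{\operatorname{osc}y:\ \text{cycles in }\mathbb R^n\text{ with }|x_t|\le\sqrt H\big\}.\tag{14}
$$

**Theorem 4.** We have $\Pi_1\le2+4\sqrt2<8$.

*Proof.* In a scalar cycle, let $x_{a+1}$ and $x_{b+1}$ be the smallest and largest states, at distance $D$. By (13), $|y_a-y_b|\le1$ and $|x_a-x_b|\ge D-1$.

If $x_t$ lies between $x_a$ and $x_b$, then
$$
|x_{t+1}-x_{a+1}|+|x_{t+1}-x_{b+1}|=D\ge|x_t-x_a|+|x_t-x_b|.
$$
One of the two distances does not decrease, so $y_t$ is within $1$ of $y_a$ or $y_b$. Otherwise $x_t$ is within $1$ of $x_a$ or $x_b$, so $y_t$ is within $\sqrt2$ of $y_a$ or $y_b$. Thus $\operatorname{osc}y\le1+2\sqrt2$, and (14) applies. ∎

### C. Two Hidden States

We first show that slowly moving cycles have bounded oscillation in any fixed dimension.

**Lemma 2.** If a cycle in $\mathbb R^n$ satisfies $|x_t-x_s|^2\le M|t-s|$ for all $s,t$, then $\operatorname{osc}y\le2(n+1)\sqrt{1+2M}$.

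*Proof.* Fix $t$ and put $X_k=x_{t+1-k}-x_{t+1}$. For $a\in(0,1]$, give $k\ge0$ the probability $a(1-a)^k$, and define
$$
\bar y_a=\mathbb E\,y_{t-k},\qquad e_a=\mathbb E X_{k+1},\qquad m_a=\mathbb E|X_{k+1}|^2\le M/a.
$$
Since $X_0=0$, we have $\mathbb EX_k=(1-a)e_a$ and $\mathbb E|X_k|^2=(1-a)m_a$. Averaging (13) over two independent lags with parameters $a$ and $b$ gives
$$
|\bar y_a-\bar y_b|^2\le1+am_a+bm_b-2(a+b-ab)\langle e_a,e_b\rangle.
$$
So $|\bar y_a-\bar y_b|>\sqrt{1+2M}$ implies $\langle e_a,e_b\rangle<0$.

The curve $a\mapsto\bar y_a$ is continuous, equals $y_t$ at $a=1$, and tends to the period mean $\bar y$ as $a\to0$. If $|y_t-\bar y|>(n+1)\sqrt{1+2M}$, it contains $n+2$ points at pairwise distances above $\sqrt{1+2M}$. However, $\mathbb R^n$ does not contain $n+2$ vectors with pairwise negative inner products. ∎

The next two lemmas concern a sequence of planar cycles, whose index we suppress. The smallest disc containing the states is centered at $0$ and has radius $R\to\infty$. The sets $\{x_t/R\}$ converge in Hausdorff distance to a compact set $K$, whose smallest enclosing disc is then the unit disc.

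Statements refer to all sufficiently late members of the sequence. Constants may depend on the sequence but not on the member, and all estimates are uniform in time.

**Lemma 3.** If $K$ does not contain the unit circle, then $\operatorname{osc}y\le C$.

*Proof.* *1) Approximate periodicity.* The orthogonal maps preserving $K$ form a closed group $G$. Since $K$ meets the unit circle without containing it, $G$ is finite. Let $L=|G|$. We claim that, for some $\varepsilon>0$,
$$
|x_{t+Lk}-x_t|\le R/4\qquad\text{for all }t\text{ and }0\le k\le\varepsilon R^2.\tag{15}
$$
Otherwise, a subsequence has violations with $k=o(R^2)$. Along a further subsequence, the sets $\{(x_t,x_{t+k})/R\}$ converge. Both projections of the limit equal $K$, and iterating (13) shows that the limit is the graph of a nonexpansive map.

By the Freudenthal–Hurewicz theorem, this map is an isometry. It extends to an isometry $g$ of the plane that preserves the smallest enclosing disc, so $g\in G$. Thus $x_{t+k}=gx_t+o(R)$ and $x_{t+Lk}=x_t+o(R)$, a contradiction.

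*2) A direction of small variation.* Fix $s$, and let $c$ be the mean of $x_{s+Lk}$ over $0\le k<k_0=\lfloor\varepsilon R^2\rfloor$. Average the $L$-fold iterate of (13) over these times. Shifting $k$ by one changes a mean squared distance by at most $4R^2/k_0$. After subtracting the variance from both sides, we get
$$
|x_{t+L}-c|^2\le|x_t-c|^2+C,\qquad\forall t.
$$
The states have diameter at least $R$. By (15), there are two such means with $|c_1-c_2|\ge R/2$. Let $e$ be the unit vector along $c_2-c_1$.

A sequence with increments at most $C$ has total variation over $m$ steps at most its absolute net change plus $2Cm$. Apply this to $|x-c_1|^2$ and $|x-c_2|^2$. Their difference is affine in $\langle e,x\rangle$ with slope at least $R$, so
$$
\sum_{j=0}^{m-1}\big|\langle e,x_{t+(j+1)L}-x_{t+jL}\rangle\big|\le8|x_{t+mL}-x_t|+Cm/R.\tag{16}
$$

*3) Slow motion.* Let
$$\mu=\max_{t,\ k\ge1}|x_t-x_{t-2Lk}|/\sqrt k.$$
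We show that $\mu$ is bounded. Suppose that $\mu\to\infty$ along a subsequence. Take maximizers $t,k$, and set $z_j=x_{t+jLk}/(\mu\sqrt k)$. For all $i,j$ and all $l\geq1$,
$$
|z_{j+1}-z_{i+1}|^2\le|z_j-z_i|^2+L/\mu^2,\qquad|z_j-z_{j-2l}|\le\sqrt l,\qquad|z_0-z_{-2}|=1.
$$
Hence $|z_j-z_{j-2}|=1+o(1)$ for $-2\lfloor\mu\rfloor\le j\le0$. By (16) and $\sqrt k\le2R/\mu$, the total variation of $\langle e,z_j\rangle$ on this range is $O(\sqrt\mu)$. It is therefore $o(1)$ on some six consecutive indices. Let $v_0,\dots,v_5$ be the coordinates perpendicular to $e$ at those indices.

We have $|v_{j+2}-v_j|=1+o(1)$ and $|v_{j+4}-v_j|\le\sqrt2$, which force $v_{j+4}=v_j+o(1)$. The steps $|v_{j+1}-v_j|$ are nonincreasing up to $o(1)$, and the first and last agree up to $o(1)$. So all five agree up to $o(1)$. It follows that
$$v_1=\tfrac12(v_0+v_2)+o(1),\qquad v_3=\tfrac12(v_2+v_4)+o(1)=v_1+o(1).$$
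This contradicts $|v_3-v_1|=1+o(1)$.

*4) Conclusion.* For each $r$, the sequence $(x_{r+2Lj},y_{r+2Lj})/\sqrt{2L}$ is a cycle. By Step 3 and Lem. 2, $y$ has bounded oscillation on each residue class modulo $2L$. Summing (13) with $s=t+1$ over a period shows that $|y_{t+1}-y_t|^2$ has mean at most $1$. Each class thus contains a time with $|y_{t+1}-y_t|^2\le2L$, which links it to the next class. ∎

**Lemma 4.** If $K$ contains the unit circle, then $\operatorname{osc}y\le C\log\log R$.

*Proof.* *1) Removing a rigid motion.* Choose $t_1,t_2,t_3$ to maximize $\sum_{i<j}|x_{t_i+1}-x_{t_j+1}|^2$. In passing from the triangle $(x_{t_i})$ to $(x_{t_i+1})$, each squared side grows by at most $1$, and their sum does not decrease. Each squared side therefore changes by at most $2$.

For three points in the unit disc, the sum of squared sides is $3\sum|p_i|^2-|\sum p_i|^2\le9$. Equality holds only for inscribed equilateral triangles. Hence both triangles, divided by $R$, are within $o(1)$ of such triangles. Since their unscaled sides differ by $O(1/R)$, there is an isometry $U$ of the plane with $|U(x_{t_i+1})-x_{t_i}|\le C/R$.

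Define
$$
p_t=x_t/R,\qquad q_t=U(x_{t+1})/R,\qquad\omega_t=R^2(q_t-p_t),\qquad f_t=|\omega_t|.
$$
Then $f_{t_i}\le C$ and $f_t\le CR^2$, and (13) becomes
$$
|y_t-y_s|^2+R^{-2}|\omega_t-\omega_s|^2\le1+2\langle p_s-p_t,\omega_t-\omega_s\rangle.\tag{17}
$$
Some vertex satisfies $\langle p_{t_i},\omega_t\rangle\le-f_t/3$. Taking $s=t_i$ gives
$$
R^2(|q_t|^2-|p_t|^2)=2\langle p_t,\omega_t\rangle+R^{-2}f_t^2\le C-\tfrac23f_t.\tag{18}
$$

*2) An integral bound.* By periodicity, the sets $\mathcal P=\{p_t\}$ and $\mathcal Q=\{q_t\}$ are congruent. The set $\mathcal P$ lies in the unit disc and comes within $o(1)$ of every point of the unit circle. The same holds for $\mathcal Q$ with some disc of radius $1$, whose center is $o(1)$ by (18).

Let $d_{\mathcal P},d_{\mathcal Q}$ be the distance functions. Let $q_{s(z)}$ be a nearest point of $\mathcal Q$ to $z$, with ties broken by the least index in a period. For $2\le|z|\le11$, both distances equal $|z|-1+o(1)$, and $q_s=z/|z|+o(1)$ for $s=s(z)$. By (18), $f_s=o(R^2)$, so $z-p_s=(|z|-1)p_s+o(1)$. Using (18) again,
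$$
\begin{aligned}
R^2\big(d_{\mathcal Q}(z)^2-d_{\mathcal P}(z)^2\big)&\ge R^2\big(|z-q_s|^2-|z-p_s|^2\big)\\
&\ge-2\langle z-p_s,\omega_s\rangle\ge\tfrac12f_s-C.
\end{aligned}\tag{19}
$$

Let $\varphi(r)=\min\{9,\max\{2,r\}\}$. The function $\varphi(d_{\mathcal Q})-\varphi(d_{\mathcal P})$ has integral zero by congruence. It vanishes outside $2\le|z|\le11$, and it is at least $-C/R^2$ by (19). On $\mathcal A=\{4\le|z|\le9\}$, it equals $d_{\mathcal Q}-d_{\mathcal P}$. Together with (19), this gives
$$
\int_{\mathcal A}(d_{\mathcal Q}-d_{\mathcal P})_+\,dz\le C/R^2,\qquad\int_{\mathcal A}f_{s(z)}\,dz\le C.\tag{20}
$$

Suppose that $d_{\mathcal Q}(z)-d_{\mathcal P}(z)=g>0$ at a point with $5\le|z|\le8$. Note that $g=o(1)$. The difference remains at least $g$ on the segment of length $1/2$ from $z$ toward a nearest point of $\mathcal P$. It is at least $g/2$ within distance $g/4$ of this segment. Thus $g^2/8\le C/R^2$, and
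$$
d_{\mathcal Q}(z)\le d_{\mathcal P}(z)+C/R,\qquad5\le|z|\le8.\tag{21}
$$

*3) Square-root descent.* We claim that, whenever $F:=f_t\ge1$, there is a time $s$ with
$$
f_s\le C_0\sqrt F,\qquad|y_t-y_s|\le C_0,\tag{22}
$$
where $C_0\geq1$ is a constant.

Use orthonormal coordinates $(a,b)$ with origin $p_t$ and first axis along $-\omega_t$. The rectangle $[6,7]\times[-2,2]$ lies in $\mathcal A$. By (20), some $\lambda\in[6,7]$ satisfies
$$
\int_{-2}^2f_{s(\lambda,\tau)}\,d\tau\le C.\tag{23}
$$
The coordinates $(a(\tau),b(\tau))$ of $q_{s(\lambda,\tau)}$ maximize $2\lambda a+2\tau b-a^2-b^2$ over $\mathcal Q$. Hence $b(\tau)$ is nondecreasing. Orient the second axis so that $b(0)\ge0$.

The maximum at $\tau=0$ is $V=\lambda^2-d_{\mathcal Q}(\lambda,0)^2$. Since $d_{\mathcal P}(\lambda,0)\le\lambda$, (21) gives $-C/R\le V\le49$. For $\tau\ge0$, the maximum is at least $V$. This fact and the maximality of $V$ at $\tau=0$ show that $(a,b)=(a(\tau),b(\tau))$ satisfies
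$$
V+b(b-2\tau)\le(2\lambda-a)a\le V+b^2.\tag{24}
$$
Here $|a|,|b|\le3$, so $9\le2\lambda-a\le17$.

Put $\delta=1/F+1/R$ and $\tau_0=\sqrt{\delta+V_+}/10<1$. Let $\ell$ be the first of $\tau_0,2\tau_0,4\tau_0,\dots$ with $b(\ell)\le4\ell$. Then $\ell\le3/2$. For $\tau\in[\ell/2,\ell]$, we have $0\le b\le4\ell$, and there are two cases:

- If $\ell=\tau_0$, then $b(b-2\tau)\ge-\tau_0^2$.
- If $\ell>\tau_0$, then $b\ge b(\ell/2)>2\ell$, so $b(b-2\tau)\ge0$.

In both cases, (24) yields $-C\delta\le a\le C\ell^2$. Since $\delta\le100\ell^2$, also $|a|+|b|\le C\ell$. By (23), we can choose $\tau\in[\ell/2,\ell]$ so that $s=s(\lambda,\tau)$ satisfies
$$f_s\le C/\ell\le C\sqrt{\min\{F,R\}}.$$
Substituting $p_s=q_s-\omega_s/R^2$ into (17) gives
$$
\begin{aligned}
|y_t-y_s|^2&\le1+2\langle q_s-p_t,\omega_t-\omega_s\rangle+(f_s^2-F^2)/R^2\\
&\le C-2aF+C\ell f_s-F^2/R^2\\
&\le C+CF/R-F^2/R^2.
\end{aligned}
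$$
The last expression is bounded above independently of $F/R$, which proves (22).

*4) Conclusion.* Each use of (22) replaces $f/C_0^2$ by at most its square root. Starting from any $t$, where $f_t\le CR^2$, we reach a time $s$ with $f_s\le2C_0^2$ in $O(\log\log R)$ steps. Each step changes $y$ by at most $C_0$. Finally, $|y_s-y_{t_1}|\le C$ by (17). ∎

**Theorem 5.** There is an absolute $C$ such that $\Pi_2\le C\log\log(H+16)$.

*Proof.* By (14), it suffices to bound $\operatorname{osc}y/\log\log(R+16)$ over all planar cycles, where $R$ is the radius of the smallest disc containing the states. Suppose that this ratio tends to infinity along a sequence. Since $\operatorname{osc}y\le2R+1$, we have $R\to\infty$. After centering the discs and passing to a subsequence, the sets $\{x_t/R\}$ converge in Hausdorff distance. Either Lem. 3 or Lem. 4 then gives a contradiction. ∎

**Remark 1.** The constant in Thm. 5 comes from compactness and is not explicit. An initial state $x_0\ne x^*$ adds at most $\sqrt\gamma\,|x_0-x^*|_P$ to each bound on $|y_t-y^*|$, by (2).

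**Remark 2.** Fixed weights are essential for Thms. 3–5. If the weights may change while $P$ is kept, a single linear state can be charged like $z$ in Thm. 1, with $T$ of order $H$, and then read out in one step. This gives a peak of order $\sqrt H$. Thus, for the step-by-step retraining in [1, Alg. 1], a common certificate alone cannot improve on that order.

## V. Invariant Funnels Under Certified RENs

We now return to the virtual system of [1], where $u_t=\hat x_t$ and $y_t=\hat\Delta_t$. Let $\bar x_t$ be the nominal trajectory, $\eta_t=\hat x_t-\bar x_t$ the tracking error, and $V_t=\eta_t^\top P_t^{-1}\eta_t$ the funnel function. The proof of [1, Thm. 3] derives from the synthesis conditions an estimate
$$
V_{t+1}\le kV_t+\gamma_2|\hat\Delta_t|^2,\qquad k\in[0,1).\tag{25}
$$

**Corollary 1.** Assume (25), and fix $u^*$, $\rho>0$ and $\Delta_0\geq0$. Let $\bar\Pi$ be the bound on $\Pi_n$ from Thm. 3, 4 or 5, and set
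$$
r^{-1}=\frac{\gamma_2(\Delta_0+\gamma\rho\bar\Pi)^2}{1-k},\qquad\mathcal E_t=\{\eta:\eta^\top P_t^{-1}\eta\le r^{-1}\}.
$$
Suppose that $\eta_0\in\mathcal E_0$, and that $\bar x_t+\mathcal E_t$ lies within distance $\rho$ of $u^*$ for $t<N$. Then $\eta_t\in\mathcal E_t$ for all $t\le N$. This holds for every $(\gamma,\alpha)$-certified REN with $n$ hidden states, fixed weights, $x_0=x^*$ and $|y^*|\le\Delta_0$.

*Proof.* If the inclusion holds through time $t<N$, all inputs to the REN so far lie within $\rho$ of $u^*$. By causality and (3), $|\hat\Delta_t|\le\Delta_0+\gamma\rho\bar\Pi$. Then (25) gives $V_{t+1}\le r^{-1}$. ∎

The next example shows that, for $n\ge3$, polynomial growth cannot be removed by a different funnel shape or different feedback gains.

**Corollary 2.** Let $n\ge3$ and $\gamma,\rho>0$, and consider the plant $\hat x_{t+1}=\hat u_t+\hat\Delta_t$ in $\mathbb R^n$. There are a nominal trajectory with $|\bar x_t|\le\rho$ and a $(\gamma,\alpha)$-certified one-neuron REN with $n$ hidden states, started at its zero equilibrium, with the following property. For every controller $\hat u_t=\bar x_{t+1}+K_t\eta_t$, the solution with $\eta_0=0$ satisfies
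$$
\max_{t\le N}|\eta_t|\ge\frac{\gamma\rho}{30}H^{d/(2d+8)},\qquad d=\lfloor(n-1)/2\rfloor.
$$

*Proof.* Take the network of Thm. 1, with $\lambda$ in Lem. 1 close to $1$. Its neuron remains inactive before time $S-1$, and its last output is at least $H^{d/(2d+8)}/30$. Multiply its bias and input sequence by $\rho$ and its output by $\gamma$, and pad the input and output with zeros. Use the resulting input sequence as $\bar x_t$.

Since $\eta_{t+1}=K_t\eta_t+\hat\Delta_t$, induction gives $\eta_t=0$ for $t\le S-1$, whatever the gains are. Hence $\eta_S=\hat\Delta_{S-1}$. ∎

**Remark 3.** With $K_t=0$, the $L_2$ loop gain in Cor. 2 is at most $\gamma$, which can be arbitrarily small. Each individual certified REN has a finite peak gain, and what fails is uniformity over the weights that training may return. Prescribing $\alpha<1$ restores uniformity in the horizon, since then $H\le(1-\alpha^2)^{-1}$.

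## VI. Conclusion

In this paper, we studied the peak that an incremental $L_2$ certificate permits in a REN with fixed weights started at equilibrium. The worst-case ratio is bounded for one hidden state, of order $\log\log H$ for two, and polynomial in $H$ for three or more. These bounds give funnel conditions that hold for all such certified networks at once. The exact exponent for $n\ge3$ remains open. For $n=3$, our results place it between $1/10$ and $3/10$.

## References

[1] Z. Song, S. Welikala, P. J. Antsaklis and H. Lin, "Funnel-based online recovery control for nonlinear systems with unknown dynamics," arXiv:2511.04626, 2025.

[2] M. Revay, R. Wang and I. R. Manchester, "Recurrent equilibrium networks: Flexible dynamic models with guaranteed stability and robustness," *IEEE Trans. Autom. Control*, vol. 69, no. 5, pp. 2855–2870, 2024.

[3] S. Boyd and J. Doyle, "Comparison of peak and RMS gains for discrete-time systems," *Syst. Control Lett.*, vol. 9, pp. 1–6, 1987.

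[4] V. Balakrishnan and S. Boyd, "On computing the worst-case peak gain of linear systems," *Syst. Control Lett.*, vol. 19, pp. 265–269, 1992.

[5] Z. Wang, P. Seiler, G. Dullerud and B. Hu, "Scalable incremental robustness analysis of neural network feedback systems," arXiv:2609.22576, 2026.

[6] W. P. Heath, S. Das and J. Carrasco, "Multipliers for forced Lurye systems with slope-restricted nonlinearities," arXiv:2512.24453.

[7] J. Miller, "Incremental peak-to-peak gain computation and regulation of discrete-time positive Luré systems using linear programming," arXiv:2505.24386, 2025.

[8] P. Xie and A. Alanwar, "Interval bound propagation over unbounded contexts: When the abstract domain matches the recurrence," arXiv:2611.39810, 2026.

[9] S. Singla, S. Singla and S. Feizi, "Improved deterministic $l_2$ robustness on CIFAR-10 and CIFAR-100," in *Proc. ICLR*, 2022.

[10] D. Burago, Y. Burago and S. Ivanov, *A Course in Metric Geometry*. American Mathematical Society, 2001.

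[11] K. Bezdek and R. Connelly, "Pushing disks apart: The Kneser–Poulsen conjecture in the plane," *J. Reine Angew. Math.*, vol. 553, pp. 221–236, 2002.
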